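\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hil}{\mathscr{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hc}{\mathfrak{h}}
\newcommand{\ii}{\mathrm{i}}

\title{Local spectral approximation beyond the weakest signal:
individual error bounds with an optimal constant for subspace methods}
\author{Claude}
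\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace method represents a self-adjoint, possibly unbounded operator in a
spectral band by two noisy matrices. We ask whether these matrices determine each
eigenvalue to the accuracy of its own signal strength, even if other signals are
arbitrarily weak or remain undetected. The strength $s$ of an eigenvalue is the
largest squared norm of an eigenvector that the projected trial vectors produce
with a unit coefficient vector. Given a bound $\epsilon_B$ on the noise in the
weight matrix and a combined noise bound $\eta$, we construct a list, no longer
than the detected dimension, that approximates every eigenvalue with
$s>2\epsilon_B$ to within $\hc\eta/(s-2\epsilon_B)$. No spectral gap is assumed.
The factor $\hc$ is optimal among all methods that return lists of this length.
It is the best constant in a weighted Hilbert inequality for disjoint intervals,
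and $3.26<\hc<4.61$. A second construction gives a one-to-one matching, with
constant $30$, for error radii that satisfy a Gram matrix condition. In contrast,
truncation of the weight matrix can miss an isolated eigenvalue of strength at
least $1/2$ by order $\sqrt\eta$ at every truncation rank.
\end{abstract}

\section{Introduction}

Krylov methods, filter diagonalization and quantum subspace diagonalization all
reduce a spectral problem for an operator $H$ to a generalized eigenvalue problem
$[A,B]$. The weight matrix $B$ is often close to singular, because the trial
vectors represent some eigenvectors of $H$ well and others barely at all. Both
matrices also carry errors. Stroschein~\cite{Stroschein} describes this situation
for unbounded $H$ by splitting the trial vectors into a signal, which lies in the
targeted spectral subspace, and a remainder, which is controlled by an error
measure. His master theorem bounds every eigenvalue error by a noise term divided
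by a lower bound for the strength of the \emph{weakest} signal. It requires that
the dimension of the spectral subspace has been detected correctly, whereas
thresholding $B$ at the noise level gives in general only a lower bound for that
dimension. A single weak signal can therefore remove the guarantee for all
eigenvalues.

Part of this loss is real. An ill-conditioned eigenvalue of $[A,B]$ can amplify
the error of a well-conditioned one~\cite{Stewart78}, and for this reason
\cite{Stroschein} recommends removing the weak directions before the eigenvalues
are computed. Our question is whether the loss lies in the two matrices or only
in the way eigenvalues are extracted from them. \emph{Is there a list, no longer
than the detected dimension, that approximates every eigenvalue to the accuracy
of its own signal strength?} The restriction on the length is essential, since a
fine grid would approximate everything.

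The perturbation theory of definite pairs leaves this question open. Stewart's
bound~\cite{Stewart79} depends on the Crawford number, which is again a global
quantity. The closest result we know is due to Mathias and Li~\cite{MathiasLi},
see also~\cite[Section~2.1]{ELN}. It uses individual condition numbers, but it
loses a factor equal to the dimension, needs noise below the smallest eigenvalue
of the weight matrix, and bounds a given eigenvalue by its own condition number
only under a gap assumption. For nearly singular problems, Epperly, Lin and
Nakatsukasa~\cite{ELN} bound the error of the lowest eigenvalue after
thresholding, and Kirby~\cite{Kirby} proves a one-sided bound for it that is
linear in the noise. Recent work chooses the truncation rank
adaptively~\cite{JainMayhall}. Other results assume random
noise~\cite{LotzNoferini}, or improve the extraction by further access to the
operator~\cite{Shao}.

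We answer the question affirmatively and identify the optimal constant. Given
norm bounds on the noise, one list approximates every eigenvalue whose strength
exceeds twice the noise bound for $B$. The error bound is deterministic and linear
in the noise. It does not depend on gaps, on the dimension, or on the other
signals. Its constant is the best constant $\hc$ in a variant of the weighted
Hilbert inequality of Montgomery and Vaughan~\cite{MV}, and no method with lists
of the same length achieves a smaller one. With the constant $30$ and a Gram
matrix condition on the error radii, the approximation also respects
multiplicities. The lists are not obtained by truncating $[A,B]$, and an example
shows that no rule for the truncation rank can achieve these bounds.

Section~\ref{sec:descr} fixes the setting and defines the strength of an
eigenvalue. Section~\ref{sec:ineq} states the inequalities and their optimality.
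Section~\ref{sec:alg} examines truncation and gives the two extraction
algorithms. Section~\ref{sec:outlook} lists open questions. The longer
derivations are in Appendix~\ref{sec:deriv}.

\section{Problem description and formalism}
\label{sec:descr}

We use the formalism of~\cite{Stroschein}. Let $H$ be a self-adjoint operator on
a Hilbert space $\Hil$, with projection-valued measure $P^{(H)}$ and form domain
$\mathcal Q(H)$. After an affine change of $H$, the band of interest is $[-1,1]$.
Its spectral subspace $\E=\Ran P^{(H)}([-1,1])$ may have any dimension. The trial
vectors are the columns of a linear map $V\colon\mathbb C^M\to\mathcal Q(H)$,
whose signal and noise parts are $S=P_\E V$ and $N=V-S$. A numerical protocol
returns
\[
 A=V^\dagger HV+\delta A,\qquad B=V^\dagger V+\delta B
\]
with self-adjoint error matrices $\delta A$ and $\delta B$. The weight matrix $B$
may be singular or indefinite. We assume that numbers $\epsilon_A,\epsilon_B\ge0$
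are known such that
\begin{equation}\label{eq:noise}
 \|A-S^\dagger HS\|\le\epsilon_A,\qquad \|B-S^\dagger S\|\le\epsilon_B,\qquad
 \eta:=\epsilon_A+2\epsilon_B>0 .
\end{equation}
In terms of the error measure $\varepsilon(I)=\Tr[N^\dagger P^{(H)}(I)N]$, it
suffices that
\[
 \epsilon_A\ge\int|t|\,d\varepsilon(t)+\|\delta A\|,\qquad
 \epsilon_B\ge\varepsilon(\mathbb R)+\|\delta B\|.
\]
The right-hand sides are finite also for unbounded $H$. We call
$(A,B,\epsilon_A,\epsilon_B)$ the \emph{data}, and we call any pair $(H,V)$ that
satisfies~\eqref{eq:noise} \emph{consistent} with the data. Throughout, at least
one consistent pair is assumed to exist.

The \emph{detected dimension} $m$ is the number of eigenvalues of $B$ that exceed
$\epsilon_B$. Since $B-\epsilon_B\le S^\dagger S$, it satisfies
$m\le\rank S\le\dim\E$, as observed in~\cite[Section~4]{Stroschein}. We do not
assume equality. We shall work with the positive part $W:=(B-\epsilon_B)_+$. From
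$B\ge-\epsilon_B$ we get $\|W-B\|\le\epsilon_B$, and hence
\begin{equation}\label{eq:W}
 W\ge0,\qquad \rank W=m,\qquad \|W-S^\dagger S\|\le2\epsilon_B .
\end{equation}

\begin{definition}[signal strength]
The \emph{strength} of an eigenvalue $\lambda\in[-1,1]$ of $H$ is
\[
 s(\lambda):=\max\bigl\{\|Sx\|^2:\ x\in\mathbb C^M,\ \|x\|=1,\
 HSx=\lambda Sx\bigr\},
\]
with $s(\lambda)=0$ if there is no such $x$.
\end{definition}

\begin{remark}
The strength is positive exactly when $\Ran S$ contains an eigenvector for
$\lambda$. The hypothesis of the master theorem in~\cite{Stroschein} implies
$\Ran S=\E$. In that case every strength is at least $s_{\min}$, the smallest
nonzero eigenvalue of $S^\dagger S$, but it can be arbitrarily larger. If $S$ is
a bijection onto $\E$ and $\lambda$ is simple, then $1/s(\lambda)$ is the
classical condition number of $\lambda$: to first order, a perturbation of
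$S^\dagger HS$ of norm $\eta$ can move it by $\eta/s(\lambda)$. This is the
accuracy we aim for at finite noise.
\end{remark}

\section{Spectral inequalities}
\label{sec:ineq}

We first define the constant. For pairwise disjoint open intervals with
midpoints $t_1,\dots,t_n$ and lengths $\ell_1,\dots,\ell_n$, let $K$ be the real
skew-symmetric matrix
\begin{equation}\label{eq:K}
 K_{jk}=\frac{\sqrt{\ell_j\ell_k}}{t_j-t_k}\quad(j\ne k),\qquad K_{jj}=0 .
\end{equation}
We set $\hc:=\sup\|K\|$, where the supremum runs over all such finite families.
Restricting $\ell_j$ to be the distance from $t_j$ to its nearest neighbor gives
the constant of Montgomery and Vaughan~\cite{MV}, which Rodgers~\cite{Rodgers}
recently showed to exceed $\pi$. For our larger class of weights we prove in
Appendix~\ref{sec:hilbert} that
\begin{equation}\label{eq:hbounds}
 3.26<\hc<4.61 .
\end{equation}

\begin{theorem}\label{thm:main}
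Let $C\ge\hc$, for instance $C=4.61$. From the data alone,
Algorithm~\ref{alg:sweep} produces at most $m$ numbers
$\hat\lambda_k\in[-1,1]$ with the following property. For every consistent pair
$(H,V)$ and every eigenvalue $\lambda\in[-1,1]$ of $H$ with
$s(\lambda)>2\epsilon_B$,
\begin{equation}\label{eq:main}
 \min_k|\hat\lambda_k-\lambda|\le\frac{C\,\eta}{s(\lambda)-2\epsilon_B}.
\end{equation}
\end{theorem}

The denominator of~\eqref{eq:main} involves only the eigenvalue that is being
approximated. The other signals may be clustered, continuous, or below the noise.
When all signals are of comparable strength, the master theorem
of~\cite{Stroschein} can still be smaller, since it has constant one and uses
one-sided integrals of the error measure. For bounds by the individual strength,
however, the first-order constant one is unattainable.

\begin{theorem}\label{thm:sharp}
Let $0<C<\hc$. There are data with real symmetric $A$, real positive definite $B$
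and $\epsilon_B=0$, so that $m=M$, for which every list of at most $m$ real
numbers violates~\eqref{eq:main} for some consistent pair with $\dim\E=m$.
\end{theorem}

Thus $\hc$ is the exact constant of the extraction problem. It does not improve
if the weight matrix is exact and the dimension is known.

In Theorem~\ref{thm:main}, one list entry may serve several nearby eigenvalues.
To count these separately, we need their joint sensitivity. For a multiple
eigenvalue it is governed, to first order, by the Gram matrix of the coefficient
vectors~\cite{Nakatsukasa}. This suggests the following notion.

\begin{definition}[admissible radii]
Let $u_1,\dots,u_p\in\Ran S$ be orthonormal eigenvectors of $H$ with eigenvalues
$\lambda_1,\dots,\lambda_p$. Positive numbers $r_1,\dots,r_p$ are
\emph{admissible radii} for this family if there is a matrix $X=(x_1,\dots,x_p)$
with $Sx_j=u_j$ and
\begin{equation}\label{eq:adm}
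 \eta\,X^\dagger X\le\diag(r_1,\dots,r_p).
\end{equation}
\end{definition}

If the $x_j$ are orthogonal, then $r_j=\eta\|x_j\|^2$ is admissible. In general,
the Cauchy--Schwarz inequality shows that $\sum_j\eta\|x_j\|^2/r_j\le1$ suffices.
In particular $r_j=p\,\eta\|x_j\|^2$ is admissible, which is the scale
of~\cite{MathiasLi}. So is $r_j=\eta/s_{\min}$, the scale of~\cite{Stroschein}.
One list serves all these choices at once.

\begin{theorem}\label{thm:match}
From the data alone, Algorithm~\ref{alg:match} produces at most $m$ numbers
$\hat\lambda_k\in[-1,1]$, repetitions counted, with the following property.
Consider any consistent pair and any orthonormal family of eigenvectors in
$\Ran S$, with eigenvalues $\lambda_j$ and admissible radii $r_j$ such that
$2\epsilon_Br_j<\eta$ for all $j$. Then there is an injective map $j\mapsto k(j)$
with
\[
 |\hat\lambda_{k(j)}-\lambda_j|\le30\,r_j\qquad\text{for all }j.
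\]
\end{theorem}

The condition $2\epsilon_Br_j<\eta$ holds whenever $r_j<1$. If the signal spans
the spectral subspace, the matching also accounts for every entry of the list.

\begin{corollary}
Assume $\Ran S=\E$, and let $r_j$ be admissible radii for an orthonormal
eigenbasis of $\E$. The entries of the list in Theorem~\ref{thm:match} can be
assigned to distinct indices $j$ so that each entry lies within $30r_j$ of
$\lambda_j$ and every index with $r_j<1$ receives an entry.
\end{corollary}

To see this, apply Theorem~\ref{thm:match} to the eigenvectors with $r_j<1$.
Since $m\le\dim\E$, the remaining entries can be assigned to distinct remaining
indices. For these the bound is trivial, because the band has length two.

\begin{remark}\label{rem:gram}
The condition~\eqref{eq:adm} cannot be replaced by its diagonal,
$r_j=\eta\|x_j\|^2$, at the cost of any fixed constant. Let $k\ge2$, $M=2k-1$,
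$\epsilon_B=0$ and $\eta=\epsilon_A\le1/k$. Put
\[
 B=\diag(I_{2k-2},1/k),\qquad A=k\eta\diag(I_{k-1},-I_{k-1},0),\qquad V=B^{1/2}.
\]
Both operators $H_\pm=k\eta\diag(I_{k-1},-I_{k-1},\pm1)$ give consistent pairs.
The eigenspace of $H_\pm$ for $\pm k\eta$ has dimension $k$, and its discrete
Fourier basis has $\|x_j\|^2=2-1/k$. A list of $2k-1$ numbers has fewer than $k$
positive or fewer than $k$ negative entries. For one of the two operators, every
injective matching therefore has an error of at least
$k\eta>\frac M4\eta\|x_j\|^2$.
\end{remark}

\section{Dimension detection and eigenvalue extraction}
\label{sec:alg}

The usual way to use a detected dimension is to restrict $[A,B]$ to the leading
eigenvectors of $B$ and solve the smaller
problem~\cite{ELN,Kirby,Stroschein}. We first show that this cannot give an
inequality like~\eqref{eq:main}, even if the rank is chosen with knowledge of the
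answer.

\begin{proposition}\label{prop:trunc}
For every $0<\eta\le3/16$ there are data with $M=m=4$ and $\epsilon_B=0$, and a
consistent pair with $\dim\E=4$, such that the following holds. The operator $H$
has the simple eigenvalue $0$ with $s(0)\ge1/2$ and no other spectrum in
$[-0.4,0.4]$. For each $k=1,2,3,4$, the restriction of $[A,B]$ to the $k$ leading
eigenvectors of $B$ has no eigenvalue of modulus below $\sqrt\eta/11$.
\end{proposition}

\begin{proof}
Let $\sigma=\sqrt{\eta/3}\le1/4$ and $V=\diag(2,1,2\sigma,\sigma)$. Put $B=V^2$
and $A=V\tilde HV$, where
\[
 H=\frac12\begin{pmatrix}\sigma&\sigma&0&-1\\ \sigma&0&0&0\\0&0&1&0\\-1&0&0&0
 \end{pmatrix},\qquad
 \tilde H=\frac12\begin{pmatrix}\sigma&\sigma&0&-1\\ \sigma&0&\sigma&0\\
 0&\sigma&0&0\\-1&0&0&0\end{pmatrix}.
\]
Then $\|A-VHV\|=(1+\sqrt2)\sigma^2\le\eta$. The eigenvalues of $H$ are $0$,
$\frac12$ and $\frac14(\sigma\pm\sqrt{4+5\sigma^2})$, and the last three have
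moduli in $(0.4,0.6)$. The unit vector $x=(0,1,0,1)^T/\sqrt2$ satisfies $HVx=0$
and $\|Vx\|^2\ge1/2$.

The diagonal of $B$ is strictly decreasing. The restricted problem of rank $k$
therefore has the eigenvalues of the leading $k\times k$ block of $\tilde H$. The
leading blocks of $2\tilde H/\sigma$ have the inverses
\[
 (1),\qquad\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad
 \begin{pmatrix}1&0&-1\\0&0&1\\-1&1&1\end{pmatrix},\qquad
 \begin{pmatrix}0&0&0&-\sigma\\0&0&1&0\\0&1&0&\sigma\\
 -\sigma&0&\sigma&-\sigma^2\end{pmatrix}.
\]
Their absolute row sums are at most $3$. Hence all eigenvalues of the restricted
problems have modulus at least $\sigma/6>\sqrt\eta/11$.
\end{proof}

In this example the dimension is detected correctly. The fourth direction is
needed to represent the eigenvector, while noise moves the third direction into
resonance with it. Any truncation that keeps the fourth direction also keeps the
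third. On the same data, Theorem~\ref{thm:main} with $C=4.61$ gives an error
below $10\eta$.

\subsection{Formalization of the extraction}

Instead of solving one eigenvalue problem, we assign an error radius to every
point of the band. If $m\ge1$, put $L_t:=A-tW$ and
\begin{equation}\label{eq:rho}
 \rho(t):=\min_{(y,Wy)=1}\frac{\eta^2\|y\|^2+\|L_ty\|^2}{2\eta}>0 .
\end{equation}
Equivalently, $1/(2\eta\rho(t))$ is the largest eigenvalue of the definite
problem $[W,\eta^2+L_t^2]$. Scanning a residual function is a known device
against spectral pollution~\cite{DaviesPlum}. The function~\eqref{eq:rho} uses
only the data and needs no matrix elements of $H^2$.

Let $x$ be a unit vector that attains $s(\lambda)>2\epsilon_B$. Then
$S^\dagger(H-\lambda)Sx=0$, so \eqref{eq:noise} and~\eqref{eq:W} give
$\|L_\lambda x\|\le\eta$ and $(x,Wx)\ge s(\lambda)-2\epsilon_B>0$. In particular
$m\ge1$, and
\begin{equation}\label{eq:rhobound}
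 \rho(\lambda)\le\frac{\eta}{s(\lambda)-2\epsilon_B}.
\end{equation}
It is therefore enough to place a point in each interval
$[t-C\rho(t),t+C\rho(t)]$. We use the standard greedy rule for piercing
intervals.

\begin{algo}[extraction with constant $C$]\label{alg:sweep}\leavevmode
\begin{enumerate}
\item If $m=0$, return the empty list. Otherwise set $\hat\lambda_0=-\infty$ and
$k=1$.
\item Let $U_k=\{t\in[-1,1]:t-C\rho(t)>\hat\lambda_{k-1}\}$. If $U_k$ is empty,
return $\hat\lambda_1,\dots,\hat\lambda_{k-1}$.
\item Set $\hat\lambda_k=\min\{1,\ \inf_{t\in U_k}(t+C\rho(t))\}$, increase $k$
by one, and go to step~2.
\end{enumerate}
\end{algo}

The main point of Theorem~\ref{thm:main} is that this procedure stops after at
most $m$ entries, although it serves all consistent operators simultaneously.

\begin{remark}
Step~3 reduces to standard matrix computations. The inequality $C\rho(t)<a$
holds exactly when $C(\eta^2+L_t^2)-2\eta aW$ has a negative eigenvalue. The
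infimum is below a given $q$ exactly when some $t\in[-1,1]$ satisfies this both
for $a=q-t$ and, if $k>1$, for $a=t-\hat\lambda_{k-1}$. Each of these matrices is
quadratic in $t$ and positive definite where $a=0$, so its inertia changes at no
more than $2M$ points. The question is thus decided by two quadratic eigenvalue
problems and $O(M)$ inertia computations, and one can bisect in $q$. If each
$\hat\lambda_k$ is overestimated by at most $\tau$, the proof of
Theorem~\ref{thm:main} still applies and adds $\tau$ to~\eqref{eq:main}.
\end{remark}

\begin{remark}
The eigenvector need not lie exactly in $\Ran S$. If a unit vector $x$ has
$\|Sx\|^2>2\epsilon_B$ and $\|S^\dagger(H-\lambda)Sx\|\le\eta$, then
$\|L_\lambda x\|\le2\eta$. The same argument then gives~\eqref{eq:main} with
$\|Sx\|^2$ in place of $s(\lambda)$ and $5C/2$ in place of $C$.
\end{remark}

\subsection{Local dimension detection}

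To recover multiplicities, we detect a dimension for every subinterval of the
band. Given distinct real nodes $t_1,\dots,t_n$ and a self-adjoint $n\times n$
matrix $\Psi$, let $Q[\Psi]$ be the self-adjoint matrix with the $M\times M$
blocks
\begin{equation}\label{eq:Q}
 Q[\Psi]_{jk}=\bigl(1+(t_j-t_k)\operatorname{Im}\Psi_{jk}\bigr)W
 -\frac{\operatorname{Re}\Psi_{jk}}{\eta}\bigl(\eta^2+L_{t_j}L_{t_k}\bigr).
\end{equation}
We write $n_+(\cdot)$ for the number of positive eigenvalues.

Let $\T$ be an equally spaced grid from $-1$ to $1$ whose spacing $h$ satisfies
$10h(\|B\|+\epsilon_B)\le\eta$. A \emph{window} is a nonempty set $J\subset\T$ of
consecutive nodes. For $J\ne\T$ and $t,t'\in J$, put
\begin{equation}\label{eq:PsiJ}
 \delta_t=\operatorname{dist}(t,\T\setminus J),\qquad
 \Psi^J_{tt'}=\frac1{\max\{\delta_t,\delta_{t'}\}}\,
 \kappa\Bigl(\frac{t-t'}{\max\{\delta_t,\delta_{t'}\}}\Bigr),
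\end{equation}
where $\kappa$ is the fixed function of Lemma~\ref{lem:CL}. Put $\Psi^\T=0$. The
\emph{local dimension} of a window is $m(J):=n_+(Q[\Psi^J])$. For the whole grid
this is the detected dimension $m$.

\begin{algo}[extraction with multiplicities]\label{alg:match}\leavevmode
\begin{enumerate}
\item Compute $m(J)$ for all windows $J$, and start with the empty list.
\item Visit the nodes $t\in\T$ in increasing order. At $t$, append the smallest
number of copies of $t$ such that every window $J$ with right endpoint $t$
contains at least $m(J)$ entries.
\end{enumerate}
\end{algo}

The grid can be chosen with $O(1+\|B\|/\eta)$ nodes. The number and the size of
the matrices in step~1 are then polynomial in $M$ and $\|B\|/\eta$. This makes
Theorem~\ref{thm:match} constructive, although the algorithm is expensive when
the noise is small.

\section{Conclusion and outlook}
\label{sec:outlook}

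When the noise bounds are known, weak signals need not limit the accuracy of
strong ones. The dimension detected from the weight matrix may be too small, but
it always leaves room for a list that satisfies~\eqref{eq:main} for every
eigenvalue of strength above $2\epsilon_B$. Relative to the first-order error,
the worst-case price is the factor $\hc$. The larger error in
Proposition~\ref{prop:trunc} comes from solving a generalized eigenvalue problem,
truncated or not, and is not forced by the data.

The following questions are not settled here.
\begin{itemize}
\item The numerical value of $\hc$ is determined only within~\eqref{eq:hbounds}.
\item The best constant in Theorem~\ref{thm:match} lies between $\hc$ and $30$.
We do not know whether multiplicities increase it.
\item It would be useful to compute a matched list at a cost logarithmic in
$1/\eta$, and to analyze both algorithms in finite precision.
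\item Our optimality statement concerns arbitrary matrices with norm-bounded
noise. Toeplitz structure, or knowledge that the error measure lies on one side
of the band, may allow smaller constants.
\end{itemize}

\appendix
\section{Derivations}
\label{sec:deriv}

\subsection{Preliminaries}

Inner products are linear in the second argument. We use the Schur product
theorem, by which the entrywise product $\Psi\circ\Gamma$ of positive
semidefinite matrices is positive semidefinite. We also use Hall's theorem, by
which finitely many finite sets have distinct representatives if any $q$ of them
together contain at least $q$ elements. The third tool is the monotone majorant
of Carneiro and Littmann.

\begin{lemma}[{\cite[Theorem~1 and Section~2]{CL}}]\label{lem:CL}
The function
\[
 \psi(x)=-\int_{-\infty}^x\frac{\sin^2\pi u}{\pi^2u(u+1)^2}\,du
 -\mathbf 1_{x\ge0}
\]
is nonnegative and integrable, nondecreasing on $(-\infty,0)$ and nonincreasing
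on $(0,\infty)$. Its transform $\kappa(\xi):=2\pi\int\psi(x)e^{2\pi\ii\xi x}dx$
satisfies $\kappa(0)=2\pi$ and $\kappa(\xi)=1/(\ii\xi)$ for $|\xi|\ge1$.
\end{lemma}

It follows, as in~\cite{CL}, that the formula for $\Psi^J$ in~\eqref{eq:PsiJ}
defines a positive semidefinite matrix for any finite set of nodes and any
positive numbers $\delta_t$. Indeed, by monotonicity its entries equal
\begin{equation}\label{eq:minkernel}
 2\pi\int\min\{\psi(\delta_tx),\psi(\delta_{t'}x)\}\,e^{2\pi\ii(t-t')x}\,dx ,
\end{equation}
and $\min\{a,b\}=\int_0^\infty\mathbf 1_{u<a}\mathbf 1_{u<b}\,du$ is a positive
semidefinite kernel on $[0,\infty)$.

\subsection{Derivations of the spectral inequalities}

Theorems~\ref{thm:main} and~\ref{thm:match} both follow from a rank inequality.
Its proof uses the kind of identity that underlies the Pick and Loewner matrices
of rational interpolation, see for example~\cite{AA}.

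\begin{proposition}\label{prop:rank}
Let $t_1,\dots,t_n$ be distinct and let $\Psi\ge0$. Then $n_+(Q[\Psi])\le m$.
Moreover, $Q[\Psi]_{jk}=0$ whenever $j\ne k$ and $\Psi_{jk}=1/(\ii(t_j-t_k))$.
\end{proposition}

\begin{proof}
The second statement is immediate from~\eqref{eq:Q}. For the first, note that
\[
 (\eta\mp\ii L_{t_j})(\eta\pm\ii L_{t_k})
 =\eta^2+L_{t_j}L_{t_k}\pm\ii\eta(t_j-t_k)W .
\]
For $y=(y_1,\dots,y_n)$ with $y_j\in\mathbb C^M$, put
$p_j^\pm=(\eta\pm\ii L_{t_j})y_j$. The identity above gives
\begin{equation}\label{eq:form}
 (y,Q[\Psi]y)=\Bigl\|W^{1/2}\sum_jy_j\Bigr\|^2
 -\frac1{2\eta}\sum_{j,k}\Psi_{jk}(p_j^+,p_k^+)
 -\frac1{2\eta}\sum_{j,k}\overline{\Psi_{jk}}\,(p_j^-,p_k^-).
\end{equation}
Both double sums are nonnegative by the Schur product theorem. The form is
therefore nonpositive on the kernel of $y\mapsto W^{1/2}\sum_jy_j$, which has
codimension $m$.
\end{proof}

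\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=0$, no eigenvalue has strength above $2\epsilon_B$, as noted
before~\eqref{eq:rhobound}. Let $m\ge1$, and suppose that the algorithm reaches a
nonempty set $U_n$. We choose points $t_k\in U_k$ for $k=n,\dots,1$, starting
with any $t_n\in U_n$. For $k<n$ the set $U_{k+1}$ is nonempty, so
$\hat\lambda_k<1$ and $\hat\lambda_k$ equals the infimum in step~3. Since
$t_{k+1}-C\rho(t_{k+1})>\hat\lambda_k$, there is $t_k\in U_k$ with
\[
 t_k+C\rho(t_k)<t_{k+1}-C\rho(t_{k+1}).
\]
Hence there are disjoint open intervals with midpoints $t_k$ and lengths
$\ell_k>2\hc\rho(t_k)$. With $K$ as in~\eqref{eq:K}, the matrix
\[
 \Psi=\diag(\ell_k)^{-1/2}\,(\hc-\ii K)\,\diag(\ell_k)^{-1/2}
\]
is positive semidefinite and has the off-diagonal entries $1/(\ii(t_j-t_k))$. By
Proposition~\ref{prop:rank}, $Q[\Psi]$ is block diagonal with blocks
\[
 W-\frac{\hc}{\ell_k\eta}\bigl(\eta^2+L_{t_k}^2\bigr).
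\]
At a minimizer in~\eqref{eq:rho}, the quadratic form of the $k$-th block equals
$1-2\hc\rho(t_k)/\ell_k>0$. Therefore $n\le n_+(Q[\Psi])\le m$, and the algorithm
stops after at most $m$ entries.

Every $t\in[-1,1]$ lies in $U_1$, so $t\in U_k\setminus U_{k+1}$ for some $k$.
This means that $t-C\rho(t)\le\hat\lambda_k\le t+C\rho(t)$. Taking $t=\lambda$
and using~\eqref{eq:rhobound} proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
\emph{Length of the list.} We claim that pairwise disjoint windows
$J_1,\dots,J_q$ satisfy
\begin{equation}\label{eq:super}
 m(J_1)+\dots+m(J_q)\le m .
\end{equation}
This is clear for the single window $\T$. Otherwise, give each node of
$\bigcup_aJ_a$ the number $\delta_t$ of its own window, and define $\Psi$ on the
union by the formula in~\eqref{eq:PsiJ}. Then $\Psi\ge0$ by~\eqref{eq:minkernel}.
Nodes in different windows have $|t-t'|\ge\max\{\delta_t,\delta_{t'}\}$, so
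$\Psi_{tt'}=1/(\ii(t-t'))$ by Lemma~\ref{lem:CL}. Proposition~\ref{prop:rank}
gives $Q[\Psi]=\bigoplus_aQ[\Psi^{J_a}]$ and hence~\eqref{eq:super}.

After the visit to a node $t$, the length of the list equals the sum of $m(J)$
over some disjoint windows that end at or before $t$. This follows by induction.
If nothing is appended at $t$, we keep the previous windows. Otherwise, by
minimality, some window $J$ ending at $t$ contains exactly $m(J)$ entries. We add
$J$ to the windows found for the node preceding $J$, or take $J$ alone if there
is no such node. By~\eqref{eq:super}, the final list has at most $m$ entries.

\emph{Residuals.} Let $X$ be as in~\eqref{eq:adm}, and let $t_j\in\T$ be a node
nearest to $\lambda_j$. Put $R=\diag(r_j)$, $\Lambda=\diag(\lambda_j)$ and
$D=\diag(t_j)$. Since $HSX=SX\Lambda$, the matrix $E$ with columns $L_{t_j}x_j$
is
\[
 E=(A-S^\dagger HS)X-(W-S^\dagger S)X\Lambda+WX(\Lambda-D).
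\]
For any diagonal $\Theta$, \eqref{eq:adm} gives
$\|X\Theta c\|\le\eta^{-1/2}\|\Theta\|\,\|R^{1/2}c\|$. We have $\|\Lambda\|\le1$
and $\|W\|\,\|\Lambda-D\|\le\|B\|h/2\le\eta/20$. Together with \eqref{eq:noise}
and~\eqref{eq:W}, this yields $\|Ec\|\le1.05\sqrt\eta\,\|R^{1/2}c\|$. The
matrices $P_\pm=\eta X\pm\ii E$ thus satisfy
\begin{equation}\label{eq:P}
 P_\pm^\dagger P_\pm\le(2.05)^2\eta R .
\end{equation}
Furthermore, $X^\dagger S^\dagger SX=I$, and so
\begin{equation}\label{eq:XWX}
 X^\dagger WX\ge I-(2\epsilon_B/\eta)R>0 .
\end{equation}

\emph{Local dimensions.} Let $I_j=\{t\in\T:|t-t_j|<29r_j\}$. We claim that a
window $J$ containing $I_j$ for $q$ different indices $j$ has $m(J)\ge q$.
Admissibility passes to subfamilies, so we may keep only these $q$ indices. For
$c\in\mathbb C^q$ and $t\in J$, put $y_t=\sum_{j:\,t_j=t}c_jx_j$. The matrix
$\Phi_{jk}=\Psi^J_{t_jt_k}$ is positive semidefinite, and~\eqref{eq:form} reads
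$(y,Q[\Psi^J]y)=(c,\Gamma c)$ with
\[
 \Gamma=X^\dagger WX-\frac1{2\eta}\Bigl(\Phi\circ(P_+^\dagger P_+)
 +\overline\Phi\circ(P_-^\dagger P_-)\Bigr).
\]
It suffices to show $\Gamma>0$, since then $c\mapsto y$ is injective and
$Q[\Psi^J]$ is positive on its range. If $J=\T$, then $\Phi=0$
and~\eqref{eq:XWX} applies. If $J\ne\T$, then $I_j\subset J$ implies
$29r_j\le\delta_{t_j}\le2$. Hence $R\le2/29$, and $\Phi\circ R=\overline\Phi\circ
R=\diag(2\pi r_j/\delta_{t_j})\le2\pi/29$. By \eqref{eq:P}, \eqref{eq:XWX},
$2\epsilon_B\le\eta$ and the Schur product theorem,
\[
 \Gamma\ge1-\frac{2+2\pi(2.05)^2}{29}>1-\frac{28.5}{29}>0 .
\]

\emph{Matching.} Take any set of indices $j$, and split the union of their sets
$I_j$ into maximal windows. Each $I_j$ lies in one of these windows. By the claim
and step~2 of the algorithm, the union contains at least as many list entries as
there are indices. Hall's theorem gives distinct entries
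$\hat\lambda_{k(j)}\in I_j$. Finally,
$r_j\ge\eta\|x_j\|^2\ge\eta/\|S\|^2\ge10h$, because
$\|S\|^2\le\|B\|+\epsilon_B$. Thus
$|\hat\lambda_{k(j)}-\lambda_j|\le29r_j+h/2\le30r_j$.
\end{proof}

\subsection{Derivation of the optimality statement}

We turn a nearly extremal family of $n$ intervals into data of dimension less
than $2n$ for which each of $2n$ disjoint intervals must contain a list entry.
The second step is a variant of the realization of a rational function from its
Loewner matrix~\cite{AA}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{A singular Gram matrix.} Choose disjoint open intervals $J_1,\dots,J_n$
with midpoints $t_j$ and lengths $\ell_j$ such that $\mu:=\|K\|>C$. The spectrum
of $\ii K$ is symmetric about zero, so
\[
 \Psi=\diag(\ell_j)^{-1/2}(\mu-\ii K)\diag(\ell_j)^{-1/2}
\]
is positive semidefinite and singular. Write a null vector as
$(z_je^{\ii\phi_j})_j$ with real $z_j$ and $\phi_j$. The real matrix
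$G_{jk}=\operatorname{Re}(e^{-\ii\phi_j}\Psi_{jk}e^{\ii\phi_k})$ is positive
semidefinite and annihilates $z$. Its entries are
\[
 G_{jj}=\frac\mu{\ell_j},\qquad
 G_{jk}=\frac{\sin(\phi_k-\phi_j)}{t_j-t_k}\quad(j\ne k).
\]
With $D=\diag(t_j)$, $\xi_j=\cos\phi_j$ and $\zeta_j=\sin\phi_j$, this gives
\begin{equation}\label{eq:disp}
 DG-GD=\xi\zeta^T-\zeta\xi^T .
\end{equation}
For real $a,b\in\ker G$ we obtain $(a^T\xi)(b^T\zeta)=(a^T\zeta)(b^T\xi)$. The
points $(a^T\xi,a^T\zeta)\in\mathbb R^2$ with $a\in\ker G$ therefore lie on one
line through the origin. Adding a constant to all $\phi_j$ rotates this line and
leaves $G$ unchanged. We may thus assume $\xi\perp\ker G$.

\emph{Realization.} Factor $G=F^TF$, where $F\in\mathbb R^{d\times n}$ has rank
$d\le n-1$ and columns $v_j$. Then $\xi=F^Tg$ for some $g\in\mathbb R^d$.
By~\eqref{eq:disp}, the matrix $GD+\xi\zeta^T=F^T(FD+g\zeta^T)$ is symmetric. Its
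range lies in $\Ran F^T$, so it equals $F^TTF$ for a real symmetric $d\times d$
matrix $T$. As $F^T$ is injective, $TF=FD+g\zeta^T$. In summary,
\begin{equation}\label{eq:real}
 (T-t_j)v_j=\zeta_jg,\qquad g^Tv_j=\xi_j,\qquad\|v_j\|^2=\mu/\ell_j .
\end{equation}
We have $g\ne0$, since otherwise $T$ would have $n>d$ distinct eigenvalues.

\emph{The data.} Let $\omega$ be a large parameter. Put $\hat g=g/\|g\|$,
\[
 Z_0=\|g\|\,\hat g\hat g^T+\omega^{-1}(I-\hat g\hat g^T),\qquad
 Z=\diag(1,Z_0,Z_0),
\]
and
\[
 \hat A=\begin{pmatrix}0&g^T/2&g^T/2\\ g/2&T&0\\ g/2&0&T+\omega\end{pmatrix},
 \qquad\hat B=\diag(\omega^{-2},I_d,I_d).
\]
Define $A=Z^{-1}\hat AZ^{-1}$ and $B=Z^{-1}\hat BZ^{-1}>0$. These matrices have
order $M=2d+1<2n$. To each of the $2n$ points $t=t_j$ and $t=t_j+\omega$ we
associate the vector
\[
 w=\begin{pmatrix}-\zeta_j\\ v_j\\ \frac{\zeta_j}2(T+\omega-t_j)^{-1}g
 \end{pmatrix}
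 \qquad\text{and}\qquad
 w=\begin{pmatrix}-\zeta_j\\ \frac{\zeta_j}2(T-\omega-t_j)^{-1}g\\ v_j
 \end{pmatrix},
\]
respectively. The resolvent terms are $O(\omega^{-1})$. Put $y=Zw$ and
$e=(A-tB)y=Z^{-1}(\hat A-t\hat B)w$. For $t=t_j$, we use~\eqref{eq:real} and
$Z_0^{-1}g=\hat g$ to find
\[
 e=\frac12\begin{pmatrix}\xi_j+O(\omega^{-1})\\ \zeta_j\hat g\\0\end{pmatrix},
 \qquad
 y=\begin{pmatrix}-\zeta_j\\ \xi_j\hat g\\0\end{pmatrix}+O(\omega^{-1}).
\]
For $t=t_j+\omega$ the same formulas hold with the last two blocks exchanged,
because $t\omega^{-2}=O(\omega^{-1})$. Since $\xi_j^2+\zeta_j^2=1$, in both cases
\begin{equation}\label{eq:limits}
 \|e\|\to\tfrac12,\qquad\|y\|\to1,\qquad y^TBy=w^T\hat Bw\to\mu/\ell_j
 \qquad(\omega\to\infty).
\end{equation}
Let $\epsilon_B=0$, and let $\eta=\epsilon_A$ be the largest of the $2n$ ratios
$\|e\|/\|y\|$. Then $\eta\to1/2$.

\emph{The consistent pairs.} For each of the $2n$ points there is a real
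symmetric $\Delta$ with $\Delta y=e$ and $\|\Delta\|\le\eta$. Indeed, take
$\|e\|/\|y\|$ times a symmetric orthogonal matrix that maps $y/\|y\|$ to
$e/\|e\|$. Put $V=B^{1/2}$ and $H=B^{-1/2}(A-\Delta)B^{-1/2}$. Then
$V^TV=B$, $\|A-V^THV\|\le\eta$ and $HVy=tVy$. By~\eqref{eq:limits} and $C<\mu$,
we can fix $\omega$ so large that
\begin{equation}\label{eq:violate}
 C\eta\,\frac{\|y\|^2}{\|Vy\|^2}<\frac{\ell_j}2
\end{equation}
for all $2n$ points, and that the $2n$ intervals $J_j$ and $J_j+\omega$ are
disjoint.

Now multiply $A$, $\eta$, the operators $H$ and the intervals by one small
positive factor, so that every $H$ has norm at most one. This
preserves~\eqref{eq:violate}. Each of the $2n$ pairs is then consistent with the
data, with $\E=\mathbb C^M$ and $S=V$, and it has
$s(t)\ge\|Vy\|^2/\|y\|^2$ at the midpoint $t$ of its interval. A list of at most
$M<2n$ numbers misses one of the intervals. Its distance from that midpoint is at
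least half the length of the interval, so by~\eqref{eq:violate} it
violates~\eqref{eq:main}.
\end{proof}

\subsection{Related bounds on the Hilbert constant}
\label{sec:hilbert}

It remains to prove~\eqref{eq:hbounds}. For the upper bound we adapt the argument
of Montgomery and Vaughan~\cite{MV}, as presented in~\cite{Yangjit}, to disjoint
intervals. For the lower bound we place one long interval next to many short
ones, an idea used in~\cite{Yangjit,Rodgers}.

\begin{proof}[Proof of the upper bound]
Denote the intervals by $J_j$, and let $z$ be a unit eigenvector of $K$ with
$\|Kz\|=\|K\|$. Put $\beta_k=\sum_{j\ne k}\ell_j/(t_j-t_k)$ and
$\beta=\diag(\beta_k)$. For $k\ne l$, partial fractions give
\[
 \sum_{j\ne k,l}\frac{\ell_j}{(t_j-t_k)(t_j-t_l)}
 =\frac{\beta_k-\beta_l}{t_k-t_l}+\frac{\ell_k+\ell_l}{(t_k-t_l)^2}.
\]
In the expansion of $\|Kz\|^2$, the first term on the right contributes
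$(z,(\beta K-K\beta)z)$. This vanishes, because $z$ is an eigenvector of the
skew-adjoint matrix $K$. Thus
\[
 \|K\|^2\le\sum_k|z_k|^2\ell_k\sum_{j\ne k}\frac{\ell_j}{(t_j-t_k)^2}+2\Sigma,
 \qquad
 \Sigma:=\sum_{k\ne l}\frac{\ell_k^{3/2}\ell_l^{1/2}|z_k||z_l|}{(t_k-t_l)^2}.
\]
By convexity, the inner sum is at most
$\int_{\mathbb R\setminus J_k}(x-t_k)^{-2}dx=4/\ell_k$. Hence
$\|K\|^2\le4+2\Sigma$.

Let $f(x)=\sum_k\ell_k^{3/2}|z_k|(x-t_k)^{-2}\mathbf 1_{x\notin J_k}$. On each
$J_l$ this function is nonnegative and convex. The inequalities of
Cauchy--Schwarz and Jensen give
$\Sigma^2\le\sum_l\ell_lf(t_l)^2\le\int f^2$. The diagonal terms of $\int f^2$
add up to $16/3$. For $k\ne l$, let $a=|t_k-t_l|$ and
$O=\mathbb R\setminus(J_k\cup J_l)$. Then
\[
 \int_O\frac{dx}{(x-t_k)(x-t_l)}
 =\frac1a\Bigl(\log\frac{2a+\ell_k}{2a-\ell_k}
 +\log\frac{2a+\ell_l}{2a-\ell_l}\Bigr)>0,
\]
and consequently
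\[
 \int_O\frac{dx}{(x-t_k)^2(x-t_l)^2}
 =\frac1{a^2}\int_O\Bigl(\frac1{x-t_k}-\frac1{x-t_l}\Bigr)^2dx
 \le\frac1{a^2}\Bigl(\frac4{\ell_k}+\frac4{\ell_l}\Bigr).
\]
The off-diagonal terms therefore add up to at most $8\Sigma$. From
$\Sigma^2\le16/3+8\Sigma$ we get $\Sigma\le4+8/\sqrt3$, and so
$\hc^2\le12+16/\sqrt3<4.61^2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take the interval $(-\frac13,\frac13)$ together with $n$ equal subintervals of
$(\frac13,\frac23)$, and denote the midpoints and lengths by $t_j$ and $\ell_j$.
Repeat this family with period one. The resulting infinite matrix~\eqref{eq:K} is
a block Laurent operator of norm at most $\hc$. For $0<\theta<1$ and
$x\notin\mathbb Z$,
\[
 \sum_{\nu\in\mathbb Z}\frac{e^{2\pi\ii\nu\theta}}{x+\nu}
 =\frac{\pi e^{\ii\pi x(1-2\theta)}}{\sin\pi x},\qquad
 \sum_{\nu\ne0}\frac{e^{2\pi\ii\nu\theta}}\nu=\ii\pi(1-2\theta).
\]
Its symbol is thus continuous on $(0,1)$ and tends to $\ii\pi(vv^T-\ii\Omega)$ as
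$\theta\downarrow0$. Here $v_j=\sqrt{\ell_j}$ is a unit vector and
$\Omega_{jk}=\sqrt{\ell_j\ell_k}\,c_{jk}$, where $c_{jk}=\cot\pi(t_j-t_k)$ for
$j\ne k$ and $c_{jj}=0$. It follows that $\hc\ge\pi\|vv^T-\ii\Omega\|$.

Put $b=\|\Omega v\|$. For distinct $j,k,l$, the addition theorem for the
cotangent gives $c_{jk}c_{jl}+c_{kl}c_{kj}+c_{lj}c_{lk}=-1$. Using
$\sum_j\ell_j=1$, we obtain
\[
 b^2=\sum_{j\ne k}\ell_j\ell_k^2c_{jk}^2
 -\frac13\sum_{j,k,l\text{ distinct}}\ell_j\ell_k\ell_l
 =\sum_{j\ne k}\frac{\ell_j\ell_k^2}{\sin^2\pi(t_j-t_k)}
 -\frac13\Bigl(1-\sum_j\ell_j^3\Bigr).
\]
Let $n\to\infty$ in the last expression. The terms in which $k$ is the long
interval tend to $\frac49\int_{1/3}^{2/3}\sin^{-2}(\pi x)\,dx=8/(9\sqrt3\pi)$.
The terms with two short intervals contribute at least
$\frac1{3n\pi^2}\sum_{j\ne k}(j-k)^{-2}$, which tends to $1/9$. The subtracted
term tends to $19/81$. Since $8/(9\sqrt3\pi)-10/81>0.0398$, we have $b^2>0.0398$
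for large $n$.

The vectors $v$ and $\Omega v/b$ are orthonormal, because $\Omega$ is real and
skew-symmetric. The compression of $vv^T-\ii\Omega$ to their span has the
diagonal $(1,0)$ and off-diagonal entries of modulus $b$. Therefore
$\hc\ge\frac\pi2\bigl(1+\sqrt{1+4b^2}\bigr)>3.26$.
\end{proof}

\end{document}
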